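# Model-Size Scaling Laws for One-Hidden-Layer Classifiers via the Curvature of Boundary Corners

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the optimal cross-entropy loss of a one-hidden-layer classifier decays with its width $N$ when the target is a fixed semi-algebraic set. We assume noiseless binary labels, a data density bounded above and below, and parameters bounded by a polynomial in $N$. Fast decay is obstructed by *corners*: codimension-two strata of the boundary along which one class fills exactly one of four quadrants. If a corner has curvature of rank at least $\rho\ge1$ in every normal direction, the loss is at least $N^{-4/\rho-o(1)}$, on any smooth data manifold and for any activation of polynomial growth. For ReLU networks on a ball, this bound is attained by the product of two $m$-dimensional balls, $m\ge3$, whose optimal loss is $N^{-4/(m-1)+o(1)}$. For the intersection of two generic crossing ellipsoids in $\mathbb R^d$, the exponent is $4/d+O(d^{-2})$. In contrast, corner-free targets defined by hypersurfaces in general position admit loss $N^{-2+o(1)}$ in every dimension.

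As a second result, we remove the bound on the parameters for ReLU networks and the product of two balls. For large $m$ and $\gamma\le m^{-400}$, the least width that confines all errors to within distance $\gamma$ of the boundary is $\gamma^{-\Theta(\min\{m,\log(1/\gamma)\})}$, with absolute constants.

## 1 Introduction

The loss of a neural network often falls like a power of its number of parameters. The exponent decides whether a larger model is worth building, and a theory of scaling should compute it from the task and the architecture.

Our starting point is *Model-Size Scaling Laws for Classification Networks via Manifold Geometry and Box-Model Dimension*, cited below as BMD. That paper takes a semi-algebraic decision boundary, stratifies it, and bounds the error by the volume of a tube around the strata. The rate at which the parameter count grows as the tube shrinks is called the *box-model dimension*. BMD leaves its a priori computation open. It also keeps only the top stratum in its final law, since the others contribute little volume.

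We show that for one hidden layer, the lower strata can determine the exponent. Take data on a ball of radius 2 in $\mathbb R^m\times\mathbb R^m$, with $m\ge3$, and put $p=1-|x|^2$ and $q=1-|y|^2$. For ReLU networks of width $N$ with polynomially bounded parameters, our results give the following optimal cross-entropy losses.

| Positive class | Optimal loss |
|---|---|
| $p>0$ | $O(N^{-2})$ |
| $pq>0$ | $O(N^{-2}\log N)$ |
| $p>0$ and $q>0$ | $N^{-4/(m-1)+o(1)}$ |

The third boundary is a subset of the second, yet only the third task suffers from the curse of dimensionality. A second hidden layer restores the rate $O(N^{-2})$. Thus neither the dimension of the data nor the volumes of the strata predict the exponent.

The mechanism is as follows. No polynomial is positive on exactly one quadrant and negative on the other three, so a network needs a sharp feature along a corner. After averaging along the corner, a neuron supplies such a feature only where its hyperplane is nearly tangent to the corner. If the corner has curvature of rank $\rho$, then $N$ hyperplanes miss tangency by an angle $\theta\approx N^{-1/\rho}$ at half of its points. There the network cannot resolve the corner below the scale $\theta^2$. A tube of this radius in codimension two has volume $\theta^4\approx N^{-4/\rho}$.

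Theorem 1 proves this lower bound for polynomially bounded parameters. Theorem 2 matches it for the product of balls, and nearly matches it for two generic ellipsoids, where the exponent is $4/d+O(d^{-2})$. The value $4/d$ was proposed by Sharma and Kaplan (2022) on different, heuristic grounds. Here it holds to leading order, from above and below, for an explicit task.

As a second contribution, Theorem 3 treats ReLU networks with arbitrary real parameters. For the product of balls, it determines the logarithm of the width needed for a small error tube, up to absolute constants and uniformly in large dimension. The logarithm of the inverse radius is of order $\sqrt{\log N}$ until $\log N$ is of order $m^2$, and of order $(\log N)/m$ afterwards.

Our lower bounds concern the cross-entropy loss and the radius of the error tube. They do not cover the misclassification probability. Section 2 reviews earlier work. Section 3 proves the corner lower bound, and Section 4 derives the scaling laws. Section 5 treats unrestricted parameters. Section 6 discusses limitations, and Section 7 concludes.

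## 2 Related works

Power laws in model size were reported by Hestness et al. (2017) and Kaplan et al. (2020), and changes of slope by Caballero et al. (2022). Sharma and Kaplan (2022) and Bahri et al. (2024) relate the exponent to the intrinsic dimension by assuming that the model resolves the data manifold uniformly. Petersen and Voigtlaender (2018) obtain optimal rates for piecewise smooth functions. Their dimension dependence describes the worst member of a smoothness class, whereas each of our targets is a single set with a finite description.

Many lower bounds for shallow networks concern the approximation of function values. Examples include Konovalov et al. (2008), Eldan and Shamir (2016), Daniely (2017), Safran and Shamir (2017), and Safran (2026), the last with unrestricted weights on a compact domain. These bounds do not transfer to classification, where any sufficiently large logit of the correct sign will do. The indicator of a ball is hard in square loss, for instance, but the ball is easy to classify. Liu and Yang (2026) give unbounded classes that no one-hidden-layer ReLU network separates. We know of no earlier work that obtains a sharp classification exponent from the curvature of a singular stratum.

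Our proofs borrow several ideas. The difficulty of representing an intersection by the sign of a polynomial goes back to Minsky and Papert (1969). We use the sharp degree bound of Sherstov (2013), and the construction of Beigel et al. (1995) based on Newman (1964). Testing a network against a distribution uncorrelated with each neuron is the method of Hajnal et al. (1993). Converting degree bounds into size bounds follows the spirit of Krause and Pudlák (1997). That a hyperplane detects a singularity only at tangency is familiar from tomography (Quinto, 1993). Our upper bounds use polytope approximation (Dudley, 1974) and high-order shallow approximation (Siegel and Xu, 2022).

## 3 Corners, tangency, and classification loss

### 3.1 Assumptions and definitions

**Assumption (data).** The set $\mathcal X\subset\mathbb R^D$ is a compact smooth $d$-dimensional submanifold, possibly with boundary. The data distribution $\mathcal P$ has a density between two positive constants. Labels are given by a measurable $f:\mathcal X\to\{-1,1\}$, whose discontinuity set is denoted by $\partial f$. The *flat case* is $D=d$ and $\mathcal X=B_d(0,2)$.

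**Assumption (networks).** A network of width $N\ge2$ has the logit

$$F(z)=a_0+\sum_{i=1}^N a_i\,\sigma(w_i\cdot z+b_i),$$

where $\sigma$ is Borel and bounded in absolute value by a polynomial. We call $F$ *$A$-bounded* if all its parameters have absolute value at most $N^A$. The value $A=\infty$ means no restriction. The parameter count is $(D+2)N+1$, so in fixed dimension, exponents in width and in model size agree.

**Definition 1** (Loss and resolution). *Let*

$$\mathcal L(F)=\int\log\bigl(1+e^{-fF}\bigr)\,d\mathcal P,$$

*and let $\mathcal L_A(N)$ be its infimum over $A$-bounded networks of width $N$. We say that $F$ resolves $f$ at radius $\gamma$ if $fF\ge1$ at all points of $\mathcal X$ whose distance from $\partial f$ is at least $\gamma$. Let $N_A(\gamma)$ be the least width of an $A$-bounded network that does so. The optimal box-model dimension is*

$$\bar D_A=\limsup_{\gamma\to0}\frac{\log N_A(\gamma)}{\log(1/\gamma)}.$$

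BMD uses the enclosing radius $\gamma_s$ of the decision regions. Under its coverage and interpolation assumptions, all errors lie within $2\gamma_s$ of $\partial f$. Such a classifier resolves $f$ at radius $3\gamma_s$ once its logit is shifted slightly and rescaled. Lower bounds on $\bar D_\infty$ therefore apply in that setting too.

Write $\mathrm{AND}(s_1,s_2)=1$ if $s_1,s_2>0$, and $-1$ otherwise.

**Definition 2** (Corner and rank). *An interior point $z_0\in\mathcal X$ is a corner of $f$ if there are smooth functions $p,q$ near $z_0$, vanishing at $z_0$ with independent differentials, such that $f$ or $-f$ agrees with $\mathrm{AND}(p,q)$ near $z_0$, off the set $\{pq=0\}$.*

*Let $\Sigma=\{p=q=0\}$. For each unit vector $w\in\mathbb R^D$ normal to $\Sigma$ at $z_0$, the function $z\mapsto w\cdot z$ on $\Sigma$ has a critical point at $z_0$. The rank $\rho$ of the corner is the least rank of its Hessian over all such $w$.*

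In the flat case, differentiating $p=q=0$ twice along $\Sigma$ gives

$$\rho=\min_{(a,b)\ne0}\operatorname{rank}\bigl(a\nabla^2p(z_0)+b\nabla^2q(z_0)\bigr)\big|_{T_{z_0}\Sigma}.\tag{1}$$

In Sections 3 and 4, constants $c,C>0$ may depend on the task and on fixed quantities such as $A$. They never depend on the network, its width, or the small scales under consideration.

### 3.2 Lower bound at a corner

The first lemma provides a test function that has the sign of a quadrant and is invisible to polynomials of low degree.

**Lemma 1.** *There is an absolute constant $C_0$ such that for each integer $k\ge1$ there is a function $\phi_k:\mathbb R^2\to\mathbb R$ with the following properties.*

*(i) It is supported in $\{e^{-C_0k}\le|s_1|,|s_2|\le1\}$, and $\phi_k\cdot\mathrm{AND}\ge0$.*

*(ii) $\|\phi_k\|_1=1$ and $\|\phi_k\|_\infty\le e^{2C_0k}$.*

*(iii) $\int\phi_kQ=0$ for every polynomial $Q$ of degree less than $k$.*

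*Proof.* Sherstov (2013) proves that any real polynomial whose sign is the conjunction of two majority functions, on disjoint sets of $n$ bits, has degree $\Omega(\log n)$. Hence, for some odd $n$ with $2(n+1)\le e^{C_0k}$, no polynomial $Q$ of degree less than $k$ satisfies $Q\cdot\mathrm{AND}>0$ on $\{\pm1,\pm3,\dots,\pm n\}^2$.

By Gordan's theorem of the alternative, there is a signed measure of total variation 1 on this grid that has the sign of AND and annihilates all these polynomials. Convolve it with the uniform density on $[-\frac12,\frac12]^2$ and shrink the result by the factor $n+1$. ∎

Fix a corner of rank $\rho\ge1$. Choose a local parametrization $\Phi(u,s)$ of $\mathcal X$, with $u\in\mathbb R^{d-2}$ and $s\in\mathbb R^2$, such that $\Phi(0,0)=z_0$ and $(p,q)(\Phi(u,s))=s$. For a unit vector $w$, put $\varphi_w=w\cdot\Phi$. The next lemma says that each direction is nearly normal to $\Sigma$ only on a small set.

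**Lemma 2.** *There is a ball $U$ about $0$ such that, for all unit vectors $w$ and all $\theta>0$,*

$$\bigl|\{u\in U:|\nabla_u\varphi_w(u,0)|<\theta\}\bigr|\le C\theta^\rho.$$

*Proof.* By compactness, the $\rho$-th singular value of $\nabla_u^2\varphi_{w_0}(0,0)$ is at least some $2c>0$ for every unit normal $w_0$ at $z_0$. We may assume that $\theta$ is small and that the set in question is nonempty. If $U$ is small, then $w$ is so close to a unit normal $w_0$ that

$$\|\nabla_u^2\varphi_w(u,0)-\nabla_u^2\varphi_{w_0}(0,0)\|\le c\qquad(u\in U).$$

Let $V$ be spanned by the top $\rho$ singular vectors of the second matrix. If $u,u'\in U$ and $u-u'\in V$, the gradients at $u$ and $u'$ differ by at least $c|u-u'|$. The set thus meets each translate of $V$ in a set of diameter at most $2\theta/c$. Fubini's theorem gives the bound. ∎

Away from tangency, averaging along the corner smooths a neuron, whatever its activation.

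**Lemma 3.** *There is a smooth compactly supported probability density $\omega$ on $\mathbb R^{d-2}$ with the following property. Let $\theta$ be small, let $u_0\in U$ satisfy $|\nabla_u\varphi_w(u_0,0)|\ge\theta$, and let $\psi:\mathbb R\to\mathbb R$ be bounded and Borel. Then*

$$J(\tau)=\int\psi\bigl(\varphi_w(u_0+\theta v,\theta^2\tau)\bigr)\,\omega(v)\,dv$$

*is smooth for $|\tau|<2$, and its derivatives of order $k$ are bounded by $C_k\sup|\psi|$.*

*Proof.* Let $g=|\nabla_u\varphi_w(u_0,0)|$ and

$$Y(v,\tau)=\frac{\varphi_w(u_0+\theta v,\theta^2\tau)-\varphi_w(u_0,0)}{\theta g}.$$

Rotate $v$ so that $\nabla_vY(0,0)=e_1$. Every derivative of $Y$ other than $\nabla_vY$ carries a factor of at most $\theta^2/(\theta g)\le1$, and so is uniformly bounded. Moreover, $\nabla_\tau\nabla_vY=O(\theta)$. Hence $\partial_{v_1}Y\ge\frac12$ for $|v|\le2c$ and $|\tau|\le2$, where $c$ is a small constant.

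Take $\omega$ radial and supported in $|v|\le c$. Change variables from $v$ to $(Y,v_2,\dots,v_{d-2})$. In the new variables, the factor containing $\psi$ does not depend on $\tau$. The transformed density has bounded support, and its $\tau$-derivatives are uniformly bounded by the inverse function theorem. Differentiating under the integral proves the claim. ∎

**Theorem 1** (Corner lower bound). *Under the assumptions of Section 3.1, suppose $f$ has a corner of rank $\rho\ge1$. For every finite $A$ and every $\eta>0$, there is $c>0$ such that every $A$-bounded network $F$ of width $N$ satisfies the following.*

*(i) $\mathcal L(F)\ge cN^{-4/\rho-\eta}$.*

*(ii) If $F$ resolves $f$ at radius $\gamma$, then $\gamma\ge cN^{-2/\rho-\eta}$. In particular, $\bar D_A\ge\rho/2$.*

*Proof.* By adding zero neurons we may assume that $N$ is large. Put $\theta=cN^{-1/\rho}$ with $c$ small. By Lemma 2, there is a set $U_0\subset U$ with $|U_0|\ge|U|/2$ on which $|\nabla_u\varphi_w(\cdot,0)|\ge\theta$ for every direction $w=w_i/|w_i|$ with $w_i\ne0$.

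Let $\epsilon=N^{-\eta/2}$ and $r=\epsilon\theta^2$, and let $k$ be a constant chosen below. Draw $u_0$ uniformly from $U_0$, $v$ from $\omega$, and $S$ from $|\phi_k|$, independently. Set

$$Z=\Phi(u_0+\theta v,\,rS).$$

Up to a global sign, $f(Z)=\operatorname{sign}\phi_k(S)$.

On $\mathcal X$, each nonconstant neuron has the form $\psi(w\cdot z)$ with $|\psi|\le N^{A'}$, where $A'$ is a constant. Given $u_0$, its correlation with $f(Z)$ is $\pm\int J(\epsilon s)\phi_k(s)\,ds$. By Lemma 1(iii), Lemma 3 and Taylor's theorem, this is at most $C_kN^{A'}\epsilon^k$ in absolute value. Constants have correlation zero. Choosing $k>2(A'+1)/\eta$ gives, for large $N$,

$$\mathbb E[f(Z)F(Z)]\le C_kN^{A'+1-\eta k/2}\le\tfrac12.\tag{2}$$

The law of $Z$ has density at most $Cr^{-2}$ with respect to $\mathcal P$. By Jensen's inequality and Eq. (2),

$$\mathcal L(F)\ge cr^2\,\mathbb E\log\bigl(1+e^{-f(Z)F(Z)}\bigr)\ge cr^2\log\bigl(1+e^{-1/2}\bigr).$$

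This proves (i). By Lemma 1(i), $Z$ stays at distance at least $cr$ from $\partial f$. If $\gamma\le cr$, then $f(Z)F(Z)\ge1$ always, contradicting Eq. (2). This proves (ii). ∎

## 4 Connecting corners to scaling laws

From now on we work in the flat case with $\sigma(t)=t_+$.

### 4.1 Smooth logits

The following fact is known; see Siegel and Xu (2022) for results of this type. We include the short proof.

**Lemma 4.** *Every function $g$ that is smooth near $\mathcal X$ is uniformly within $CN^{-2}$ of a network of width $N$ whose parameters are bounded by $C$.*

*Proof.* Extend $g$ from $\mathcal X$ to a smooth periodic function. Then $g=\sum_\xi c_\xi\cos(\xi\cdot z+\vartheta_\xi)$ over a lattice, with rapidly decreasing coefficients. Each term depends on one linear form. Replace it by its piecewise linear interpolant on $n_\xi=\lfloor cN(1+|\xi|)^{-d-1}\rfloor$ equal intervals, or drop it if $n_\xi=0$. This uses $\sum n_\xi\le N$ neurons. The error of each term is at most $C|c_\xi|(1+|\xi|)^{2d+4}N^{-2}$, which is summable. ∎

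We say that polynomials $p_1,\dots,p_j$ are in *general position* if, at each point of $\mathcal X$, those among $4-|z|^2,p_1,\dots,p_j$ that vanish have independent gradients.

Suppose $g$ is a product of smooth functions, of which at most $j$ vanish at any point, always with independent gradients. Using the vanishing factors as local coordinates gives

$$\int e^{-K|g|}\,d\mathcal P\le CK^{-1}(\log K)^{j-1}\qquad(K\ge2).\tag{3}$$

### 4.2 Scaling laws with respect to network size

**Theorem 2.** *Consider ReLU networks in the flat case, and let $5\le A<\infty$.*

*(i) Let $d=2m$ with $m\ge3$, and let $f(x,y)=\mathrm{AND}(1-|x|^2,1-|y|^2)$. Then*

$$\mathcal L_A(N)=N^{-4/(m-1)+o(1)},\qquad \bar D_A=\frac{m-1}{2}.$$

*(ii) Let $d\ge6$ and $f=\mathrm{AND}(p,q)$, where $p,q$ are quadratics defining solid ellipsoids in the interior of $\mathcal X$. Suppose their boundaries meet, that they do so transversally, and that $(\nabla^2p)^{-1}\nabla^2q$ has $d$ distinct eigenvalues. Then*

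$$N^{-4/(d-5)-o(1)}\le\mathcal L_A(N)\le CN^{-4/(d-2)}\log N.$$

*(iii) Let $f$ be a Boolean function of the signs of $j$ polynomials in general position. If $f$ has no corner, then $\mathcal L_A(N)\le CN^{-2}(\log N)^{j-1}$.*

*(iv) For the targets in (i) and (ii), networks with two hidden layers and $O(N)$ polynomially bounded parameters achieve loss $O(N^{-2})$.*

*Proof.* **Lower bounds.** In (i), the form in Eq. (1) is $-2aI_{m-1}\oplus-2bI_{m-1}$, so $\rho=m-1$. In (ii), every nonzero combination of the two Hessians has rank at least $d-1$. Restriction to a subspace of codimension two lowers the rank by at most four, so $\rho\ge d-5$. Theorem 1 gives the lower bounds.

**Upper bounds in (i) and (ii).** The logit $pq$ has the right sign except where $p,q<0$. We use a polytope to suppress that quadrant, and leave the smooth faces to $pq$.

Let $n=m-1$ in (i) and $n=d-2$ in (ii). For small $r$, we construct a sum $\Psi\ge0$ of $O(r^{-n/2})$ ReLUs with bounded parameters such that

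$$\Psi=0\ \text{ where }p,q\ge0,\qquad \Psi\ge r\ \text{ where }p,q\le0\text{ and }|p|+|q|\ge C_1r.\tag{4}$$

In (i), let $\zeta$ range over a $\sqrt r$-net of the unit sphere of $\mathbb R^m$, and put

$$\Psi=\sum_\zeta\bigl[(\zeta\cdot x-1)_++(\zeta\cdot y-1)_+\bigr].$$

Since $\max_\zeta\zeta\cdot x\ge(1-r/2)|x|$, we have $\Psi\ge r$ whenever $\max(|x|,|y|)\ge1+3r$. This gives Eq. (4). It also shows that $1-2\Psi/r$ resolves $f$ at radius $5r$, so $\bar D_A\le(m-1)/2$.

In (ii), let $h=-p-q$, and let $\ell_\zeta$ be the affine function tangent to $h$ at $\zeta$. Then $h-C|z-\zeta|^2\le\ell_\zeta\le h$. Put $\Psi=\sum_\zeta(\ell_\zeta)_+$, where $\zeta$ ranges over a $\sqrt r$-net of $\Sigma$ together with a net of $\mathcal X$ of small fixed mesh. This function vanishes where $p,q\ge0$. Where $p,q\le0$, we have $h=|p|+|q|$, and transversality gives $\operatorname{dist}(z,\Sigma)\le Ch(z)$. For $C_1r\le h\le c$, some $\zeta$ therefore satisfies

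$$\ell_\zeta\ge h-C(h^2+r)\ge h/2.$$

For $h>c$, the fixed net provides a $\zeta$ with $\ell_\zeta\ge h/2$. So Eq. (4) holds again.

By Lemma 4, some network $G$ of width $O(1/r)$ is within $r^2$ of $pq$. Set

$$F=r^{-2}G-r^{-4}\Psi.$$

We bound the loss on three regions.

- Outside $\{p,q\le0\}$ we have $fF\ge r^{-2}|pq|-1$ almost everywhere. By Eq. (3), this region contributes $O(r^2\log(1/r))$.
- Where $p,q\le0$ and $|p|+|q|\ge C_1r$, we have $F\le Cr^{-2}-r^{-3}$, so the contribution is exponentially small.
- The remaining set has measure $O(r^2)$. On it, $f=-1$ and $F\le C$.

Since $n\ge2$, the width is $O(r^{-n/2})$. Taking $r=CN^{-2/n}$ gives loss $O(N^{-4/n}\log N)$, with parameters of size $O(N^4)$.

**Part (iii).** Let $S$ be a connected component of one of the sets $\{p_i=0\}\cap\mathcal X$. Call an interior point of $S$ that lies on no other hypersurface *active* if $f$ changes across $S$ there. Any two interior points of $S$ lying on no other hypersurface are joined by a path in the interior of $S$ that avoids triple intersections. If activity changed at a double intersection, three of the four quadrants would share a label, producing a corner. So each component is either wholly active or wholly inactive.

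By general position, each $S$ extends to a closed hypersurface in a slightly larger open ball. That ball is contractible, so the extension is the regular zero set of a smooth function $g_S$. Let $g$ be the product of the $g_S$ over the active components. Then $f\operatorname{sign}g$ does not change across any hypersurface, and we may choose the sign of $g$ so that $f=\operatorname{sign}g$ almost everywhere. Approximate $g$ by Lemma 4 and multiply by $N^2$. The result satisfies $fF\ge N^2|g|-C$, and Eq. (3) applies.

**Part (iv).** Approximate $p,q$ by networks $\tilde p,\tilde q$ from Lemma 4. Three more ReLUs compute $F=N^2\min(\tilde p,\tilde q)$. Then $e^{-fF}\le C(e^{-N^2|p|}+e^{-N^2|q|})$, and Eq. (3) applies with $j=1$. ∎

## 5 Unrestricted Parameters

In this section and the appendices, $f$ is the product of balls from Theorem 2(i), and all constants are absolute. The margin in Definition 1 is now only a normalization, so the question is purely about signs.

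**Theorem 3.** *There are absolute constants $c,C,m_0>0$ such that, for ReLU networks, $m\ge m_0$ and $0<\gamma\le m^{-400}$,*

$$\gamma^{-c\min\{m,\log(1/\gamma)\}}\le N_\infty(\gamma)\le\gamma^{-C\min\{m,\log(1/\gamma)\}}.$$

*In particular, $\bar D_\infty=\Theta(m)$.*

Let $\gamma(N)$ be the infimum of the radii achievable at width $N$. For $\log N\ge C(\log m)^2$, Theorem 3 says that

$$\log\frac1{\gamma(N)}\asymp\sqrt{\log N}+\frac{\log N}{m}.$$

The effective exponent $\log(1/\gamma)/\log N$ thus has order $1/\sqrt{\log N}$ over a long range before it reaches order $1/m$. For large $m$, an effective exponent measured early in that range overestimates the gain from further scaling.

The proof of Theorem 1 fails here because a neuron with a huge weight can outweigh a tiny correlation. We therefore place a test measure on every relevant hyperplane, and then use the one near which the network is largest. The first lemma supplies the measures (proof in Appendix A).

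**Lemma 5.** *Let $m,\gamma$ be as in Theorem 3, and let $k=\lfloor c_1\min\{m,\log(1/\gamma)\}\rfloor$ for a small absolute constant $c_1$. Let $H_1,\dots,H_N$ be hyperplanes, where $1\le N\le\gamma^{-m/2000}$, and put $\delta=\gamma^2/N$. There is an open convex set $K\subset\mathcal X$ containing the origin such that every $H_i$ meeting $K$ carries a signed measure $\nu_i$ of total variation 1 with the following properties.*

*(i) Each $z\in\operatorname{supp}\nu_i$ satisfies $B(z,\delta)\subset K$ and $\operatorname{dist}(z,\partial f)\ge2\gamma$.*

*(ii) $f\nu_i\ge0$.*

*(iii) $|\nu_i(E)|\le\gamma^{k/10}$ for every half-space $E$.*

The second lemma controls a correlation through the size of the network near its own hyperplanes (proof in Appendix B).

**Lemma 6.** *Let $G:\mathbb R^d\to\mathbb R$, $d\ge3$, be an affine function plus between 1 and $N$ ReLU neurons, whose hyperplanes $H_i$ all meet $\mathcal X$. Let $0<\delta<1$ and $\Lambda=2dN/\delta$. There is a symmetric probability measure $\chi$ on $B(0,\delta)$ with the following property. Let $z_i\in H_i\cap\mathcal X$ be arbitrary. Let $\nu$ be a signed measure on $\mathcal X$ of total variation 1, with $|\nu(E)|\le\kappa\le1$ for all half-spaces $E$. Then*

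$$\Bigl|\int G*\chi\,d\nu\Bigr|\le\Lambda^C\kappa^{1/3}\max_i\,(|G|*\chi)(z_i).$$

*Proof of Theorem 3.* The upper bound is proved in Appendix C. For the lower bound, let $F$ resolve $f$ at radius $\gamma$. Absorb neurons with $w_i=0$ into the constant term. Add a neuron with zero output weight whose hyperplane passes through the origin, and let $N$ be the new width. We may assume $N\le\gamma^{-m/2000}$, since otherwise we are done.

Apply Lemma 5. On $K$, the network equals a function $G$ consisting of an affine part and the neurons whose hyperplanes meet $K$. Take $\chi$ from Lemma 6. For each of these neurons, let $z_i$ minimize $|G|*\chi$ over $\operatorname{supp}\nu_i$. Choose $i$ so that $M=(|G|*\chi)(z_i)$ is largest.

Within distance $\delta$ of $\operatorname{supp}\nu_i$ we have $fG\ge1$, and $f$ is constant on each such $\delta$-ball. Hence $M\ge1$ and

$$M\le\int|G|*\chi\,d|\nu_i|=\int G*\chi\,d\nu_i\le\Lambda^C\gamma^{k/30}M.$$

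Since $\Lambda\le N^2\gamma^{-3}$, this gives $N\ge\gamma^{3/2-k/(60C)}$. Taking $m_0$ large makes $k$ exceed any prescribed constant, and the lower bound follows. ∎

## 6 Limitations and Future Work

We do not bound the misclassification probability from below. Eq. (2) allows a network to be very wrong on a very small set. Cross-entropy and the tube radius penalize this, while the 0/1 loss barely does. Whether corners force a dimension-dependent 0/1 exponent remains open here.

The exponent is exact for the product of balls. For ellipsoids, a gap of order $d^{-2}$ remains. For general corners and curved data manifolds we prove only the lower bound, which is vacuous when $\rho=0$. With unrestricted parameters, we determine the box-model dimension only up to a constant factor.

Some bound on the parameters is necessary in Theorem 1, which allows general activations. In fixed dimension, the polynomial in Appendix C can be approximated arbitrarily well by polylogarithmically many neurons with a smooth non-polynomial activation (Mhaskar, 1996).

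Finally, our lower bounds hold however the network is trained, but our upper bounds are constructions. We do not show that gradient descent attains them. Nor do we settle the conjecture in BMD that the exponent depends little on the learning method in the interpolation regime.

## 7 Conclusions

A corner contributes little to the volume of an error tube, but it can determine the cost of making that tube thin. For one-hidden-layer networks with polynomially bounded parameters, a corner of rank $\rho\ge1$ limits the cross-entropy exponent to $4/\rho$ and forces a box-model dimension of at least $\rho/2$. ReLU networks attain both values on the product of two $m$-dimensional balls, $m\ge3$. For that task, adding a hidden layer or replacing the conjunction by a parity yields an exponent of at least 2 in every dimension.

## A Proof of Lemma 5

Put $\lambda=\gamma^{1/200}\le m^{-2}$, $h=\lambda^7$ and $n=\lfloor m/2\rfloor$. Then $N\le\lambda^{-m/10}$. Choose $c_1$ small and then $m_0$ large, so that

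$$10\le k\le\tfrac{n-1}{2}-4,\qquad e^{-C_0k}\ge\lambda^{50}.$$

Let $\mu$ be the uniform probability measure on $\{|x|=|y|=1+h\}$. We use two elementary facts.

- A slab of width $t$ has $\mu$-measure at most $Ct\sqrt m$.
- On the unit sphere of $\mathbb R^l$, $l\le m$, the $\epsilon$-neighborhood of a linear subspace of codimension $j$ has normalized measure at most $2^m\epsilon^j$. To see this, enclose the cone over it in $B_{l-j}\times\epsilon B_j$ and use $B_{l-j}\times B_j\subset\sqrt2B_l$ for the unit balls.

**Step 1: Choosing $K$.** Draw two independent points from $\mu$. Join them by shortest great-circle arcs in each factor, and divide both arcs into $T=\lceil10/h\rceil$ equal parts. This defines a polygonal path with $T$ straight edges. Its law is invariant under $O(m)\times O(m)$, so every vertex has law $\mu$. All its points satisfy $1+h/2\le|x|,|y|\le1+h$.

Let $e(K,H)$ be the expected number of edges that have both ends in $K$ and cross $H$. Start with $K=\operatorname{int}\mathcal X$. As long as some $H_i$ meets $K$ and has $e(K,H_i)\le1/(10N)$, cut $K$ by $H_i$ and keep the open side of larger $\mu$-measure. Each hyperplane is used at most once.

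Let $K'$ be either side produced by a cut. Almost surely, an edge with exactly one end in $K'$ was counted at this cut or an earlier one. Such an edge exists whenever exactly one end of the path lies in $K'$. Hence $2\mu(K')(1-\mu(K'))\le1/10$, which forces $\mu(K')\notin[0.1,0.9]$.

By induction, the final set has $\mu(K)>0.9$. It contains $B(0,\lambda)$, since otherwise it would lie in a half-space of measure at most $\frac12+C\lambda\sqrt m$.

Fix a hyperplane $H=H_i$ that meets the final $K$. It satisfies $e(K,H)>1/(10N)$.

**Step 2: An interior point on $H$.** Let $t=\lambda^8/N$. The expected number of edges with an end within $t$ of $H$ is at most $CTt\sqrt m<1/(10N)$. So $K$ contains points on both sides of $H$ at distance at least $t$ from it. The segment from the origin to one of them meets $H$ at a point $z^*$. By convexity, $B(z^*,\lambda t/2)\subset K$.

**Step 3: A product of discs in $H$.** Write the normal of $H$ as $(w',w'')$, and choose lines through the origin of $\mathbb R^m$ containing $w'$ and $w''$. Consider the pairs of orthogonal maps that fix these lines pointwise. Their orbits in $H$ are products of two $(m-2)$-spheres.

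The expected counting measure of crossings of $H$ by the path is invariant under this group. Its total mass is at most $T$, and $K$ has mass greater than $1/(10N)$. Orbits with a radius below $\lambda$ have total mass at most $2T\cdot2^m(2\lambda)^{m-1}\le1/(20N)$. So there is an orbit with both radii at least $\lambda$, and with $1+h/2\le|x|,|y|\le1+h$, in which $K$ has relative measure at least $1/(20NT)$.

By Fubini's theorem, this orbit contains a point $(x_0,y_0)\in K$ such that both fibers of $K$ through it have relative measure at least $1/(60NT)\ge\lambda^{m/8}$.

Since $2^m\lambda^{m/2-1}<\lambda^{m/8}$, the $x$-fiber is not contained in the $\lambda^2$-neighborhood of any affine subspace of dimension at most $n-1$. Choose $x_1,\dots,x_n$ in its closure to maximize the volume spanned by the vectors $v_j=x_j-x_0$. By maximality, each $v_j$ has distance at least $\lambda^2$ from the span of the others. The parallelepiped

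$$P_1=\Bigl\{x_0+\sum_jt_jv_j:0\le t_j\le\frac1{2n}\Bigr\}$$

therefore contains an $n$-dimensional disc of radius $\lambda^2/(4n)\ge\lambda^3$ about its center $x_c$. Construct $P_2$ from the $y$-fiber in the same way. Convexity gives $P_1\times P_2\subset\bar K\cap H$.

As $P_1\subset B(0,1+h)$, we have $|x_c|^2\le(1+h)^2-\lambda^6\le1-\lambda^7$. The segment from $x_0$ to $x_c$ thus meets the unit sphere at a point $x^*$, after at least a fraction $h/6$ of its length. So $P_1$ contains the $n$-dimensional disc of radius $\lambda^{11}$ about $x^*$. In orthonormal coordinates $v\in\mathbb R^n$ centered at $x^*$,

$$p=1-|x|^2=-2a\cdot v-|v|^2,\qquad\lambda^4\le|a|\le1.$$

The lower bound on $|a|$ holds because $|a|^2=\max p\ge p(x_c)$. The same statements hold for $q$ on $P_2$.

**Step 4: The measure.** Put independent Gaussian laws $N(0,\lambda^{24}I_n)$ on the two coordinate spaces. Let $r=\lambda^{50}$. Multiply their product by $r^{-2}\phi_k(p/r,q/r)$, and let $\nu$ be the restriction of the result to the product of the two discs.

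We first check that $\nu$ has total variation at least 1. Split $v=(v_1,v')$ with $v_1$ along $a$. With probability at least $\frac12$, we have $|v'|^2\le\lambda^{23}$. In that event, as $v_1$ runs over $[-\lambda^{12},\lambda^{12}]$, the point stays in the disc and $p$ sweeps over $[-r,r]$ at speed at most 3. The image under $p$ of the restricted Gaussian therefore has density at least $c\lambda^{-12}\ge1$ on $[-r,r]$. The same holds for $q$.

Next let $E$ be a half-space. Membership in $E$ depends on one linear coordinate in each factor. For $X\sim N(0,\lambda^{24})$ and any real $b$, the Gaussian integral gives

$$\bigl|\mathbb Ee^{i\xi(X^2+bX)}\bigr|\le(1+4\lambda^{48}\xi^2)^{-1/4}.$$

Integrating out the other $n-1$ coordinates in each factor, we obtain for $\xi\in\mathbb R^2$

$$\bigl|\mathbb E\,1_Ee^{i\xi\cdot(p,q)}\bigr|\le(1+4\lambda^{48}|\xi|^2)^{-(n-1)/4}.$$

By Lemma 1 and Taylor's theorem, the Fourier transform of $r^{-2}\phi_k(\cdot/r)$ is at most $(2r|\xi|)^k$ in absolute value. By Fourier inversion, the measure of $E$ before restriction is at most, in absolute value,

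$$\int_{\mathbb R^2}(2r|\xi|)^k(1+4\lambda^{48}|\xi|^2)^{-(n-1)/4}\,d\xi\le C\lambda^{26k-48}.$$

By the Gaussian tail bound, restriction to the discs changes this by at most $2r^{-2}e^{2C_0k}2^{n/2}e^{-1/(4\lambda^2)}$. This is at most $\lambda^{26k}$, because $k\le m\le\lambda^{-1/2}$. Hence $|\nu(E)|\le\lambda^{20k}=\gamma^{k/10}$.

On the support of $\nu$ we have $|p|,|q|\ge\lambda^{100}=\sqrt\gamma$, so the distance to $\partial f$ is at least $3\gamma$. Normalize $\nu$ and push it forward by

$$z\mapsto(1-\gamma/4)z+(\gamma/4)z^*.$$

This map preserves $H$ and the family of half-spaces, and it moves points by at most $\gamma$. By Step 2, each image point is the center of an open ball in $K$ of radius $\gamma\lambda t/8>\delta$. The resulting measure $\nu_i$ satisfies (i)–(iii). ∎

## B Proof of Lemma 6

In this proof, *bounded* means at most $\Lambda^C$ for an absolute constant $C$. We use the fact that a random projection distorts a finite set only polynomially, as in Carrière et al. (2017).

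**Step 1: Coordinates.** With positive probability, a random unit vector $e$ satisfies $|w_i\cdot e|\ge|w_i|/\Lambda$ for all $i$. Write $z=(u,t)$ with $t=z\cdot e$, and let $\tilde u=(1,u)$. Using $s_+=s+(-s)_+$ and merging equal hyperplanes, we get

$$G=\ell+\sum_ic_i\psi_{\pi_i},\qquad\psi_\pi(u,t)=(t-\pi\cdot\tilde u)_+.$$

Here $\ell$ is affine, and the points $\pi_i=(\alpha_i,\beta_i)\in\mathbb R\times\mathbb R^{d-1}$ are distinct, with $|\beta_i|\le\Lambda$ and $|\pi_i|\le4\Lambda$.

Let $\chi$ be the law of $(U,\delta V)$. Here $U$ is uniform on $[-\delta',\delta']^{d-1}$, with $\delta'=\delta/(16d\Lambda)$. The variable $V$ is independent of $U$ and has a fixed smooth even density, supported in $[-\frac34,\frac34]$ and positive on $[-\frac12,\frac12]$. Note that $|\beta_i\cdot U|\le\delta/16$.

Put $M=\max_i(|G|*\chi)(z_i)$. We claim that

$$\Bigl|\sum_ic_ig(\pi_i)\Bigr|\le\Lambda^CM\,\|g\|_{C^2(B(0,4\Lambda))}.\tag{5}$$

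**Step 2: Localization.** Write $z_j=(u_j,t_j)$. Let $b$ be a fixed smooth bump with values in $[0,1]$, supported in $[-\frac1{16},\frac1{16}]$, with $b(0)=1$. Put $b_j(\pi)=b((\pi\cdot\tilde u_j-t_j)/\delta)$.

Since $b_j(\pi_j)=1$, the functions $g\,b_j\prod_{l<j}(1-b_l)$ sum to $g$ at every $\pi_i$. Their $C^2$ norms exceed that of $g$ by at most a bounded factor. Translating $z_j$ to the origin changes the variable $\pi$ by an affine map of bounded distortion. So it suffices to prove Eq. (5) when $g$ has norm at most 1, $g$ vanishes for $|\alpha|\ge\delta/16$, and $(|G|*\chi)(0)\le M$.

**Step 3: Choosing $d$ lines.** Let $u^1,\dots,u^d$ be independent copies of $U$, and put $t_{ij}=\pi_i\cdot\tilde u^j$. Then $|t_{ij}-\alpha_i|\le\delta/16$.

For a unit vector $\xi=(\xi_0,\xi')$ and $\epsilon<\frac12$, we have $\Pr(|\xi\cdot\tilde u^j|\le\epsilon)\le2\sqrt d\,\epsilon/\delta'$. Indeed, the event is impossible if $|\xi'|<\frac12$. Otherwise some coordinate of $\xi'$ is at least $1/(2\sqrt d)$ in size, and we condition on the others. By a union bound and Markov's inequality, we can choose the $u^j$ so that:

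- (a) each $\tilde u^j$ has distance at least $\Lambda^{-C}$ from the span of the others;
- (b) $|t_{ij}-t_{lj}|\ge\Lambda^{-C}|\pi_i-\pi_l|$ for all $i,l,j$;
- (c) $\int_{-\delta/2}^{\delta/2}|G(u^j,t)|\,dt\le\Lambda^CM$ for all $j$.

**Step 4: Interpolation.** By (a), we can write $\nabla g=\sum_jg_j\tilde u^j$, where the functions $g_j$ have bounded size and bounded Lipschitz constant. Also $g_j(\pi_i)=0$ when $|t_{ij}|\ge\delta/8$.

For $j\ge2$, let $h_j'$ be the piecewise linear function that takes the value $g_j(\pi_i)$ at each $t_{ij}$ and vanishes outside $(-\delta/4,\delta/4)$. Add a tent in the longest knot-free subinterval so that the integral becomes zero. This subinterval has length at least $\delta/(2N+2)$. Together with (b), this shows that $h_j'$ has bounded Lipschitz constant. Let $h_j$ be its compactly supported primitive.

The function $\hat g(\pi)=g(\pi)-\sum_{j\ge2}h_j(\pi\cdot\tilde u^j)$ has a gradient with bounded Lipschitz constant, and $\nabla\hat g(\pi_i)=g_1(\pi_i)\tilde u^1$. Taylor's theorem and (b) give

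$$\bigl|\hat g(\pi_l)-\hat g(\pi_i)-g_1(\pi_i)(t_{l1}-t_{i1})\bigr|\le\Lambda^C|t_{l1}-t_{i1}|^2$$

for all $i,l$. Moreover, $\hat g(\pi_i)=g_1(\pi_i)=0$ when $|t_{i1}|\ge3\delta/8$.

Let $h_1$ be the piecewise cubic Hermite interpolant with value $\hat g(\pi_i)$ and slope $g_1(\pi_i)$ at each $t_{i1}\in(-\delta/2,\delta/2)$, with zero data at $\pm\delta/2$, extended by zero. By the last two observations, its second derivative is bounded.

We now have $g(\pi_i)=\sum_jh_j(t_{ij})$ for every $i$. The distribution $\partial_t^2G(u^j,\cdot)$ consists of masses $c_i$ at the points $t_{ij}$. Integrating by parts twice gives

$$\sum_ic_ig(\pi_i)=\sum_j\int G(u^j,t)\,h_j''(t)\,dt.$$

Eq. (5) follows from (c).

**Step 5: Conclusion.** Let $\varphi$ be either the constant 1 or a coordinate function. Because $V$ has a smooth density, the function

$$\pi\mapsto\int\psi_\pi(z+v)\varphi(v)\,d\chi(v)$$

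has bounded derivatives up to order three, for $z\in\mathcal X$ and $|\pi|\le5\Lambda$. Applying Eq. (5) to it with $z=z_1$ shows that $\bigl|\int\ell(z_1+v)\varphi(v)\,d\chi(v)\bigr|\le\Lambda^CM$.

The coordinates of $v$ are centered and uncorrelated, with variances at least $\Lambda^{-C}$. So the coefficients of $\ell$ are at most $\Lambda^CM$. Integrating over superlevel sets, which are half-spaces, gives $\bigl|\int\ell\,d\nu\bigr|\le\Lambda^C\kappa M$.

For the same reason, $g(\pi)=\int\psi_\pi*\chi\,d\nu$ is at most $\Lambda^C\kappa$ in size on $B(0,5\Lambda)$. Its third derivatives are bounded. Finite differences with step $\kappa^{1/3}$ then give $\|g\|_{C^2(B(0,4\Lambda))}\le\Lambda^C\kappa^{1/3}$. Since

$$\int G*\chi\,d\nu=\int\ell\,d\nu+\sum_ic_ig(\pi_i),$$

Eq. (5) completes the proof. ∎

## C Proof of the upper bound in Theorem 3

The unit sphere has a $\sqrt r$-net with at most $(3/\sqrt r)^m$ points. The network $1-2\Psi/r$ from Theorem 2(i), with $r=\gamma/5$, therefore has width at most $\gamma^{-Cm}$.

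For the other bound we follow Newman (1964) and Beigel et al. (1995). Let $J=\lceil\log_2(3/\gamma)\rceil$, and define

$$P(s)=\prod_{j=0}^J(s+2^j\gamma)^2,\qquad R(s)=P(s)+P(-s),\qquad S(s)=\frac{P(s)-P(-s)}{R(s)}.$$

The function $S$ is odd, and $|S|\le1$. For $s\in[\gamma,3]$, some $2^j\gamma$ lies in $[s/2,s]$, so $P(-s)\le P(s)/9$ and $S(s)\ge0.8$. Also $R\ge\gamma^{2J+2}$ everywhere.

At distance at least $\gamma$ from $\partial f$, either $p,q\ge\gamma$ or $\min(p,q)\le-\gamma$. On $\mathcal X$, both $p$ and $q$ lie in $[-3,1]$. The polynomial

$$Q=R(p)R(q)\bigl(S(p)+S(q)-1\bigr)$$

therefore satisfies $fQ\ge\gamma^{CJ}$ at all such points.

As a polynomial in $z$, it has degree $O(J)$. Its number of monomials and the sum of its absolute coefficients are both $m^{O(J)}$. Each monomial is a combination of powers of linear forms:

$$z_{i_1}\cdots z_{i_l}=\frac1{2^l\,l!}\sum_{\varepsilon\in\{\pm1\}^l}\varepsilon_1\cdots\varepsilon_l\Bigl(\sum_j\varepsilon_jz_{i_j}\Bigr)^l.$$

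The second derivative of $t^l/l!$ is at most $e^{2l}$ in size on $|t|\le2l$. Since $m\le1/\gamma$, interpolating each power on $\gamma^{-O(J)}$ equal intervals approximates $Q$ to within half of its margin. After rescaling, we obtain a network of width $\gamma^{-O(\log(1/\gamma))}$ that resolves $f$ at radius $\gamma$. ∎
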